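# A Short Proof of the Merging Degree Bound for Predicting the Labels of an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesa-Bianchi, Gentile and Vitale bounded the cumulative loss of their graph exploration algorithm CGA in terms of the merging degree of any regular partition of the graph. We give a short, self-contained proof of this bound, with the same constants, for every loss function and every path length assignment. The original analysis charges each step between two clusters to the cluster it leaves, and must then match departures with arrivals. We charge the step to the cluster it enters, so that no matching is needed. For symmetric losses this also removes a term from the bound, which can lower it from order $\sqrt{n}$ to a constant on graphs with $n$ vertices. For asymmetric losses that term cannot be dropped, and we obtain it by shifting the index of a sum.

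*Keywords:* online learning, graph prediction, graph exploration, merging degree

## 1. Introduction

Online prediction of vertex labels is usually studied under the assumption that the learner knows the graph. In the model of Cesa-Bianchi, Gentile and Vitale [1, 2], the graph is instead discovered while its labels are being predicted. The learner repeatedly points to a visited vertex, is shown a new neighbor of it, and has to guess the neighbor's label. Their Clustered Graph Algorithm (CGA) always resumes the exploration as close as possible to the latest vertex. Their main theorem bounds its loss in terms of any partition of the graph into well-separated clusters. The interaction of a cluster with the rest of the graph is measured by its *merging degree*, the size of the smaller of its two vertex borders.

In this paper we give a simpler proof of that theorem, in both its binary form [2, Theorem 1] and its general form [2, Theorem 3]. The only combinatorial count we need is that CGA enters a cluster no more times than its merging degree. Since every mistake enters exactly one cluster, the binary bound follows at once (Theorem 1). So does the general bound for symmetric losses, in a stronger form than the original. One further line of calculation covers arbitrary losses (Theorem 2).

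Sections 2, 3 and 4 recall the protocol, the regularity measure and the algorithm, all of which are taken from [2]. The proof is in Section 5, and Section 6 concludes.

### 1.1. Related work

The model and the algorithm first appeared in the conference paper [1]. Our comparison is with the journal version [2], and we know of no later proof of the upper bound. Sokolov et al. [4] adapt the lower bound of [1, 2] to self-directed learning on a known graph. Their upper bound for that setting counts all vertices incident to a cut edge, a number that can be far larger than the merging degree.

The analysis in [2] has three stages.

1. A lemma with two cases shows that CGA selects a vertex outside the current cluster exactly when that cluster and its outer border have been fully visited.
2. Steps leaving a cluster are classified as regular or irregular. The regular ones are mapped injectively to entering steps. The irregular ones are paid for by a global inequality involving one indicator variable per cluster. For general losses, this accounting is repeated with weights.
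3. Entering steps are mapped injectively into each of the two borders.

We keep the third stage: our Lemma 2 is the inequality obtained there, and the choice of border vertices in its proof is due to [2]. From the first stage we need only a weaker statement, with a single case and no mention of borders (Lemma 1). The second stage is eliminated.

Two standard devices are also used. Looking at the first unvisited vertex of a shortest path is familiar from the correctness proof of Dijkstra's algorithm [3]. The index shift in Theorem 2 is an instance of the potential method of amortized analysis [5]. No result of any of these works is assumed.

## 2. The exploration/prediction protocol

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, each vertex $i$ carrying a label $y_i\in\mathcal Y$. Let $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$ be a loss function, not necessarily symmetric. We abbreviate $\ell(y_i,y_j)$ to $\ell(i,j)$.

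The learner starts from a vertex $i_0$ whose label it is given. Write $V_{t-1}=\{i_0,\dots,i_{t-1}\}$ for the set of vertices visited before step $t$. The learner knows the subgraph $G_{t-1}$ induced by $V_{t-1}$, the labels of its vertices, and which of them still have an unvisited neighbor. We call these last vertices *available*. Each step $t=1,\dots,n-1$ runs as follows.

1. The learner selects an available vertex $q_t\in V_{t-1}$.
2. An adversary reveals a neighbor $i_t\notin V_{t-1}$ of $q_t$, together with its edges to $V_{t-1}$.
3. The learner predicts $\widehat y_t$, observes $y_{i_t}$, and pays $\ell(\widehat y_t,y_{i_t})$.

The cumulative loss $L$ is the sum of these payments. Each step attaches a new vertex to an old one, so the edges $(q_t,i_t)$ form a tree.

## 3. Regular partitions and the merging degree

A **path length assignment** is a function $\lambda$ on the paths of $G$ that vanishes on one-vertex paths and satisfies

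$$\lambda(s_1,\dots,s_{k-1})\le\lambda(s_1,\dots,s_{k-1},s_k). \tag{1}$$

The standard example is the *bottleneck length* $\max_r \ell(s_{r-1},s_r)$. Let $d(i,j)$ and $d_t(i,j)$ be the least length of a path from $i$ to $j$ in $G$ and in $G_t$, respectively. Clearly $d(i,j)\le d_t(i,j)$ for $i,j\in V_t$.

A partition $\mathcal P$ of $V$ is **regular** if $d(i,j)<d(i,k)$ whenever $C\in\mathcal P$, $i,j\in C$ and $k\notin C$. Equivalently, for every $C\in\mathcal P$,

$$i,j\in C\ \text{ and }\ d(i,k)\le d(i,j)\quad\Longrightarrow\quad k\in C. \tag{2}$$

The members of a regular partition are its **clusters**. By (1) and (2), a shortest path between two vertices of a cluster stays inside it, so every cluster induces a connected subgraph.

The **inner border** $\underline{\partial C}$ consists of the vertices of $C$ with a neighbor outside $C$. The **outer border** $\overline{\partial C}$ consists of the vertices outside $C$ with a neighbor in $C$. The **merging degrees** of $C$ and of $\mathcal P$ are

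$$\delta(C)=\min\bigl\{|\underline{\partial C}|,\,|\overline{\partial C}|\bigr\},\qquad \delta(\mathcal P)=\sum_{C\in\mathcal P}\delta(C).$$

## 4. The Clustered Graph Algorithm

At step $t$, CGA selects an available vertex nearest to $i_{t-1}$ in the observed graph, and predicts with its label:

$$q_t\in\operatorname*{argmin}_{q\ \text{available}} d_{t-1}(i_{t-1},q),\qquad \widehat y_t=y_{q_t}. \tag{3}$$

Ties may be broken in any way. The cumulative loss is therefore $L=\sum_{t=1}^{n-1}\ell(q_t,i_t)$.

## 5. Analysis

Fix any run of CGA and any regular partition $\mathcal P$. We first show that the algorithm does not abandon a cluster that still has unvisited vertices.

**Lemma 1.** *Let $C\in\mathcal P$. If $i_{t-1}\in C$ and $C\not\subseteq V_{t-1}$, then $q_t\in C$.*

PROOF. Put $i=i_{t-1}$ and pick $j\in C\setminus V_{t-1}$. On a shortest path from $i$ to $j$ in $G$, let $q$ be the vertex just before the first vertex outside $V_{t-1}$. Then $q$ is available, and the part of the path from $i$ to $q$ lies in $G_{t-1}$. Hence

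$$d(i,q_t)\le d_{t-1}(i,q_t)\overset{(3)}{\le} d_{t-1}(i,q)\overset{(1)}{\le} d(i,j),$$

and (2) gives $q_t\in C$. □

We say that step $t$ **enters** $C$ if $q_t\notin C$ and $i_t\in C$.

**Lemma 2.** *At most $\delta(C)$ steps enter a cluster $C\in\mathcal P$.*

PROOF. Suppose that $k\ge1$ steps enter $C$. Each visits a new vertex of $\underline{\partial C}$, so $k\le|\underline{\partial C}|$.

The vertex selected at the first entry lies in $\overline{\partial C}$ and was visited before that entry. To prove $k\le|\overline{\partial C}|$, it thus suffices to find, for any two consecutive entries $s<t$, a step $r$ with $s<r<t$ and $i_r\in\overline{\partial C}$.

Let $r$ be the first step after $s$ such that $q_r$ and $i_r$ are not both in $C$. Since $q_t\notin C$, we have $r\le t$. Now $i_{r-1}\in C$ by the choice of $r$, and $i_t\in C\setminus V_{r-1}$, so Lemma 1 gives $q_r\in C$. Therefore $r\ne t$ and $i_r\in\overline{\partial C}$. □

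We begin with classification, where nothing is left to do but add up.

**Theorem 1** ([2, Theorem 1]). *If the labels are constant on each cluster of a regular partition $\mathcal P$, then CGA makes at most $\delta(\mathcal P)$ mistakes.*

PROOF. At a mistake, $q_t$ and $i_t$ have different labels, so the step enters the cluster of $i_t$. Sum Lemma 2 over the clusters. □

Under the zero-one loss and the bottleneck length, this applies to the partition used in [2], whose clusters are the maximal connected sets of equally labeled vertices. That partition is regular because $d$ equals $0$ within a cluster and $1$ between clusters.

For general labels and losses, define

$$\ell(C)=\max_{(i,j)\in E,\ i\in C,\ j\notin C}\ell(i,j),\qquad \varepsilon(C)=\max_{T}\sum_{(i,j)\in T}\ell(i,j),$$

where $\ell(V)=0$ and $T$ ranges over the spanning trees of the subgraph induced by $C$. If $\ell$ is asymmetric, the edges of $T$ may be oriented in any way. Also set

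$$\ell^{\max}_{\mathcal P}=\max_{C\in\mathcal P}\ell(C),\qquad \bar\ell_{\mathcal P}=\frac1{|\mathcal P|}\sum_{C\in\mathcal P}\ell(C).$$

Inequality (4) below is Theorem 3 of [2], and (5) strengthens it for symmetric losses. Since CGA does not depend on $\mathcal P$, both bounds can be minimized over all regular partitions.

**Theorem 2.** *For every loss function, every path length assignment and every regular partition $\mathcal P$, the cumulative loss of CGA satisfies*

$$L\le|\mathcal P|\bigl(\ell^{\max}_{\mathcal P}-\bar\ell_{\mathcal P}\bigr)+\sum_{C\in\mathcal P}\bigl(\varepsilon(C)+\ell(C)\,\delta(C)\bigr). \tag{4}$$

*If $\ell$ is symmetric, then*

$$L\le\sum_{C\in\mathcal P}\bigl(\varepsilon(C)+\ell(C)\,\delta(C)\bigr). \tag{5}$$

PROOF. The edges $(q_t,i_t)$ with both ends in a cluster $C$ form a forest, which extends to a spanning tree of $C$. These steps therefore cost at most $\varepsilon(C)$ in total.

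Let $X$ be the set of all remaining steps, namely those that enter some cluster. Give each vertex $v$ the weight $w(v)=\ell(C)$, where $C$ is its cluster. By Lemma 2,

$$\sum_{t\in X}w(i_t)\le\sum_{C\in\mathcal P}\ell(C)\,\delta(C). \tag{6}$$

If $\ell$ is symmetric, a step $t\in X$ costs $\ell(i_t,q_t)\le w(i_t)$, and (5) follows.

For arbitrary $\ell$, a step $t\in X$ costs $\ell(q_t,i_t)\le w(q_t)$. Since $w(q_t)=w(i_t)$ for $t\notin X$, setting $q_n=i_0$ and shifting the index gives

$$\sum_{t\in X}\bigl(w(q_t)-w(i_t)\bigr)=\sum_{t=1}^{n-1}\bigl(w(q_t)-w(i_t)\bigr)=\sum_{t=1}^{n}\bigl(w(q_t)-w(i_{t-1})\bigr). \tag{7}$$

By Lemma 1, a term of the last sum vanishes unless $i_{t-1}$ is the last vertex of its cluster to be visited (as it is for $t=n$). Each cluster $C$ has exactly one such term, and that term is at most $\ell^{\max}_{\mathcal P}-\ell(C)$. So (7) is at most $|\mathcal P|(\ell^{\max}_{\mathcal P}-\bar\ell_{\mathcal P})$. Adding (6) proves (4). □

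This completes the analysis. The following remarks compare the two bounds.

**Remark 1.** We take $\ell(C)$ over edges directed out of $C$, as in the defining formula of [2] (where the condition $j\notin\overline{\partial C}$ should read $j\in\overline{\partial C}$). The text accompanying that formula can also be read as maximizing over both directions. With this larger $\ell(C)$, every step $t\in X$ costs at most $w(i_t)$. Then (5), and hence (4), holds for all losses. Both readings are therefore covered.

**Remark 2.** With our definition of $\ell(C)$, symmetry is needed in (5). Consider a star whose center has label $+1$ and whose $k\ge3$ leaves have label $-1$. Let $\ell(+1,-1)=1$ and $\ell(-1,+1)=1/k$, let correct predictions cost nothing, and use the bottleneck length. Starting from the center, CGA incurs loss $k$. The partition into singletons is regular, with $\varepsilon(C)=0$ and $\delta(C)=1$ for every cluster. For this partition the right-hand side of (5) is $2$, while that of (4) is $k+1$.

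**Remark 3.** For symmetric losses, (5) can be much smaller than (4), even after minimizing over $\mathcal P$. Take $m\ge2$ disjoint paths with $m$ vertices each, and join all their vertices to a hub $h$, so that $n=m^2+1$. Give label $0$ to the hub, label $1$ to one path, and label $1/m$ to the other paths. Use the absolute loss and the bottleneck length.

The paths and $\{h\}$ form a regular partition with $\varepsilon(C)=0$ and $\delta(C)=1$ throughout. So (5) gives $L\le 2+(m-1)/m<3$. By contrast, the right-hand side of (4) is at least $m-1$ for every regular partition $\mathcal P$:

- If $\{h\}$ is a cluster, then $\ell^{\max}_{\mathcal P}=1$, and $|\mathcal P|\ge m+1$ because clusters are connected. As every $\delta(C)$ is at least $1$, the right-hand side of (4) is at least $|\mathcal P|\,\ell^{\max}_{\mathcal P}\ge m+1$.
- Otherwise, the cluster $C$ of $h$ contains some $j\neq h$, and $d(h,j)\ge1/m$. By (2), $C$ contains all $m(m-1)$ vertices with label $1/m$. The spanning star of $C$ centered at $h$ shows that $\varepsilon(C)\ge m-1$.

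## 6. Conclusions and open questions

The merging degree bound reduces to counting how often each cluster is entered. The term $|\mathcal P|(\ell^{\max}_{\mathcal P}-\bar\ell_{\mathcal P})$ of the original theorem is needed only to account for asymmetry of the loss. Moreover, the selection rule (3) is used only in Lemma 1. Both theorems therefore hold for any strategy that predicts $y_{q_t}$ and satisfies the conclusion of that lemma.

We have not revisited the efficient implementations in [2], nor the lower bound for binary labels [2, Theorem 2], whose proof is already short. It is natural to ask whether that lower bound has a counterpart matching (5), up to a constant factor, for real labels and the absolute loss.
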